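# A Sample-Reusing SGD Method with Near-Optimal Sample Complexity for Self-Concordant and Locally Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an expected convex loss that is regular only near its minimizer. On a ball of radius $r$ around the minimizer, the sample losses are $L$-smooth and the expected Hessian is stable and bounded below by $\mu$. At the minimizer, the gradient variance is at most $\sigma^2$. Elsewhere the losses may be arbitrarily steep, or infinite if the oracle returns separating hyperplanes. For self-concordant losses, all of these constants are determined at the minimizer itself.

We give a one-pass variant of SGD that takes several anchored steps on a sample when necessary. Let $\kappa=L/\mu$. From distance $R$, the method reaches accuracy $\varepsilon$ with probability $4/5$ using $\tilde O(\kappa+\sigma^2/(\mu r)^2+\sigma^2/(\mu\varepsilon))$ samples, and $O(\kappa R/r+R^2/r^2)$ further gradient evaluations. For $\kappa$ and $R/r$ above absolute constants, the sample count is optimal up to logarithms. So is the evaluation count, in high dimension, if $\sigma\ge Lr$ or $R\ge\kappa r$.

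Reuse is necessary: a method that evaluates each sample at a bounded number of points needs $\Omega(\kappa R^2/r^2)$ samples in the worst case, even with exact sample Hessians. Given only a budget and a crude range for the constants, a tuning-free version attains the evaluation bound up to polylogarithmic factors.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E[f_\xi(x)],$$
where the losses $f_\xi$ are convex and accessed through independent samples $\xi$.

Bahamou and Goldfarb (2019) treat this problem for self-concordant $F$. They draw a fresh mini-batch at each iterate, enlarge it until an acute-angle test holds, and compute the step size from a sampled Hessian-vector product. Their aim is a stochastic method that needs no tuned learning rate. They prove linear convergence for an idealized algorithm whose step uses the exact gradient. The rate depends on global bounds on the Hessians and on the gradient norm, and the total number of samples is not bounded.

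Self-concordance suggests that more is possible. The Hessian of a self-concordant loss at the optimum controls the loss on a whole neighbourhood. For this reason the statistical theory of empirical risk minimization needs only local constants. Global constants, by contrast, are infinite for logarithmic barriers.

This leads to two questions. How many samples and gradient evaluations are needed, from a distant starting point, when only local constants are available? Can fresh mini-batches and sampled curvature attain that number?

We answer both, up to logarithms and one low-noise regime for the evaluation count. A distant start costs only a logarithmic factor in samples, together with an additive number of gradient evaluations. No rule for choosing the sizes of fresh batches achieves this, whatever derivatives it computes at the current iterate. A method must be able to stay with one sample for several steps.

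## 2 Related work

Dynamic sampling was analyzed by Byrd et al. (2012) and Bollapragada et al. (2018) under global smoothness. Step sizes based on self-concordance appear in Tran-Dinh et al. (2015), Gao and Goldfarb (2019) and, with sampling, Zhou et al. (2017).

Ostrovskii and Bach (2021) bound the excess risk of the empirical minimizer of self-concordant losses using local quantities. They do not address the cost of computing it. Polyak and Juditsky (1992) obtain the efficient rate asymptotically with a streaming method. The finite-sample results of Frostig et al. (2015), Li et al. (2022) and Jiang and Pananjady (2026) assume global smoothness and strong convexity. Bach (2014) needs only local strong convexity, but uses globally bounded gradients. Our second phase is the streaming variance-reduced method of Frostig et al., restricted to a ball. The new problem is to reach that ball.

Implicit and proximal stochastic updates are stable on steep losses (Karampatziakis and Langford, 2011; Toulis and Airoldi, 2017; Asi and Duchi, 2019). Our update is inspired by them. An exact proximal step is itself an optimization problem, however, whereas we count every gradient evaluation. We do so by a margin argument in the style of Novikoff (1962).

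Other work weakens global smoothness without removing it. Generalized smoothness bounds the Hessian everywhere by a function of the gradient norm (Gaash et al., 2025; Tyurin, 2026). Glocal smoothness combines a local constant with a finite global one (Fox et al., 2025).

Our step-decay schedule follows the restart schemes of Juditsky and Nesterov (2014). Majority selection and the hiding of orthogonal directions go back to Nemirovski and Yudin (1983). Our hard function uses the barrier calculus of Nesterov and Nemirovski (1994). We use "tuning-free" in the sense of Khaled and Jin (2024): crude bounds on the constants may cost only polylogarithmic factors.

## 3 Our contributions

- We give a one-pass method whose guarantee involves only local constants and the initial distance. Its leading error term is a constant multiple of the statistical rate $\operatorname{tr}(H^{-1}\Sigma)/n$, where $H$ and $\Sigma$ are the Hessian and the gradient covariance at the optimum (Theorem 1).

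- We prove lower bounds for randomized algorithms on self-concordant losses. Up to logarithms, they match our sample count at every noise level, and our evaluation count when $\sigma\ge Lr$ or $R\ge\kappa r$ (Theorem 2).

- We separate methods that reuse samples from those that do not. In the worst case, the dependence of the sample count on $R/r$ is polylogarithmic with reuse and at least quadratic with boundedly many evaluations per sample (Theorem 2).

- We remove the need to know the constants, given a crude range for them, at a polylogarithmic cost in evaluations (Theorem 3).

## 4 A Sample-Reusing SGD Method

### 4.1 Definitions and notation

A *call* specifies a drawn sample $\xi$ and a point $y$. The oracle returns either a subgradient, written $\nabla f_\xi(y)$, or, if there is none, a *cut*. A cut is a unit vector $\nu$ with $\langle\nu,y-w\rangle\ge0$ for all $w\in\operatorname{dom}f_\xi$. Cuts never occur for finite-valued losses. We count samples and calls separately.

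Let $x^*$ minimize $F$, with $f_\xi(x^*)$ integrable. Write
$$g_\xi=\nabla f_\xi(x^*),\qquad H=\nabla^2F(x^*),\qquad \|e\|_H^2=e^THe,$$
$$\sigma_*^2=\mathbb E\|g_\xi\|_{H^{-1}}^2=\operatorname{tr}(H^{-1}\Sigma).$$
The letters $c,C$ denote positive absolute constants.

A closed convex function, $C^3$ on its open domain, is *standard self-concordant* if $|D^3f[h,h,h]|\le2(D^2f[h,h])^{3/2}$. We use two facts (Nesterov, 2018, §5.1). Here $\|\cdot\|_x$ is the local seminorm given by $\nabla^2f(x)$.

- If $s=\|y-x\|_x<1$, then $y\in\operatorname{dom}f$ and $(1-s)^2\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-s)^{-2}\nabla^2f(x)$.
- If the Newton decrement at $x$ is $\lambda<1$, a minimizer lies within local distance $\lambda/(1-\lambda)$ of $x$.

### 4.2 Assumptions

Let $\mathcal B$ be the closed ball of radius $r$ around $x^*$. We are given $x_0$ with $\|x_0-x^*\|\le R$.

1. **Convexity.** Each $f_\xi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed and convex.
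2. **Local sample smoothness.** Each $f_\xi$ is $C^2$ near $\mathcal B$, and $\nabla^2f_\xi\preceq LI$ on $\mathcal B$.
3. **Local curvature.** $H\succeq\mu I$ with $\mu>0$, and $\frac12H\preceq\nabla^2F\preceq2H$ on $\mathcal B$.
4. **Noise at the optimum.** $\mathbb Eg_\xi=0$ and $\mathbb E\|g_\xi\|^2\le\sigma^2$.

Note that $\sigma_*^2\le\sigma^2/\mu$. Define
$$\kappa=\frac L\mu,\qquad n_0=\kappa+\frac{\sigma^2}{\mu^2r^2},\qquad J=\log_2\Big(4+\frac Rr\Big).$$

Given $H\succeq\mu I$, Assumptions 1–3 hold in the following cases.

- **Self-concordant losses.** Each $f_\xi$ is standard self-concordant and $\nabla^2f_\xi(x^*)\preceq\ell I$. Take $L=2\ell$ and $r=1/(4\sqrt\ell)$. Every constant is then evaluated at $x^*$.
- **The setting of Bahamou and Goldfarb.** $F$ is standard self-concordant and $0\preceq\nabla^2f_\xi\preceq MI$. Take $L=M$ and $r=1/(4\sqrt M)$.
- **Logistic or log-link Poisson regression** with features of norm at most $B$. Take $r=(\log2)/B$ and $L=2\sup_\xi\|\nabla^2f_\xi(x^*)\|$.

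Replacing $f_\xi(x)$ by $f_\xi(rx)/(Lr^2)$ gives $L=r=1$, $\mu=1/\kappa$ and $n_0=\kappa(1+\kappa\sigma^2)$. The lemmas and algorithms use these units. The theorems use the original ones. All proofs are in the Appendix.

### 4.3 Analysis

Let $\varphi(s)=s^2/(1+s)$ and $b_\xi(y)=f_\xi(y)-f_\xi(x^*)-\langle g_\xi,y-x^*\rangle\ge0$. The first lemma says that a large gradient, wherever it is found, separates the query point from $x^*$ with a margin.

**Lemma 1.** *If the oracle returns a subgradient at $y$, then $u_\xi(y)=\nabla f_\xi(y)-g_\xi$ satisfies*
$$\langle u_\xi(y),y-x^*\rangle\ge b_\xi(y)+\tfrac12\varphi(\|u_\xi(y)\|).\tag{1}$$
*If it returns a cut $\nu$, then $\langle\nu,y-x^*\rangle\ge1$. For $w\in\mathcal B$ and $e=w-x^*$, we have $\|u_\xi(w)\|^2\le\langle u_\xi(w),e\rangle$ and*
$$\langle\nabla F(w),e\rangle\ge\tfrac12\|e\|_H^2,\qquad\mathbb E\|u_\xi(w)\|^2\le2\|e\|_H^2,\qquad F(w)-F(x^*)\le\|e\|_H^2.\tag{2}$$

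The margin shows that steps of bounded length are safe. Simply clipping the step would give different samples different weights and bias the noise. Instead, we keep stepping on the same sample until it has received a fixed total weight. An anchor at the initial point controls the drift during these steps.

> **Algorithm 1: Update on one sample**
>
> **Input:** point $x$, learning rate $\alpha>0$, sample $\xi$.
>
> Set $y=x$, $\pi=1$, $\eta=64\alpha$. While $\pi>63/64$, call the oracle at $y$.
>
> - If it returns a cut $\nu$, set $y\leftarrow y-\nu/64$.
> - Otherwise compute
> $$v=\nabla f_\xi(y)+\frac{y-x}\eta,\qquad t=\min\Big\{\eta\Big(1-\frac{63}{64\pi}\Big),\ \frac1{64(1+\|v\|)}\Big\},$$
> and set $y\leftarrow y-tv$ and $\pi\leftarrow\pi(1-t/\eta)$.
>
> **Output:** $x^+=y$.

**Lemma 2.** *Let $D=\|x-x^*\|$, and let $S$ be the sum of the squared step lengths in Algorithm 1. The algorithm terminates after at most $1+256\alpha+2^{14}S$ calls. For a fresh sample,*
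$$\mathbb E\|x^+-x^*\|^2\le D^2-\frac{\alpha D^2}{4\kappa(2+D+512\alpha)}+192\alpha^2\sigma^2-\frac12\mathbb ES.\tag{3}$$

The last term is what makes the cost additive. Apart from $256\alpha$ calls per sample, every repeated call is paid for by a decrease in the squared distance.

### 4.4 Step-size and batch-size strategy

> **Algorithm 2: Sample-reusing SGD**
>
> **Input:** $x_0$, the constants of Section 4.2, and an integer $n\ge10^5\kappa$.
>
> **Phase I.** Set $x=x_0$. For $j=0,1,\dots$, while $\rho=2^{-j}R>1/2$:
>
> 1. Perform $k_j=\lceil C\log(j+2)\rceil$ independent runs from $x$. A run applies Algorithm 1 to $n_1=\lceil n_0/c_0^2\rceil$ fresh samples in turn, with $\alpha=c_0\rho\kappa/n_0$. It returns the average of the $n_1$ starting points of these updates. A run that reaches $C(n_0+\kappa\rho+\rho^2)$ calls is stopped and returns $x$.
> 2. Replace $x$ by the returned point that is the centre of the smallest ball containing more than half of the returned points.
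>
> **Phase II.** Let $P$ be the projection onto the ball of radius $1/2$ around $x$. Set $a=x$, $m=\lceil10^4\kappa\rceil$ and $\gamma=1/400$. An epoch with batch size $b$ does the following.
>
> 1. Average $b$ fresh gradients at $a$ to obtain $\hat g$.
> 2. From $y_0=a$, take $m$ steps on fresh samples:
> $$y_{i+1}=P\big(y_i-\gamma[\nabla f_{\xi_i}(y_i)-\nabla f_{\xi_i}(a)+\hat g]\big).$$
> 3. Replace $a$ by the average of $y_0,\dots,y_{m-1}$.
>
> Run $\lfloor n/(4m)\rfloor$ epochs with $b=m$, then epochs with $b=2m,4m,\dots$ while $b\le n/8$. Stop if a cut is returned.
>
> **Output:** $\hat x=a$.

Here $c_0$ is a sufficiently small absolute constant, and $C$ is sufficiently large.

**Lemma 3.** *With probability at least $9/10$, Phase I ends within distance $1/2$ of $x^*$. It uses $O(n_0J\log J)$ samples and $O(n_0J\log J+\kappa R+R^2)$ calls.*

**Lemma 4.** *If Phase II starts within distance $1/2$ of $x^*$, each epoch maps $a$ to a point $a^+$ with*
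$$\mathbb E\|a^+-x^*\|_H^2\le\tfrac14\|a-x^*\|_H^2+9\sigma_*^2/b.$$

### 4.5 Convergence theorem

**Theorem 1.** *Under Assumptions 1–4, with probability at least $4/5$, Algorithm 2 returns $\hat x\in\mathcal B$ with*
$$F(\hat x)-F(x^*)\le\|\hat x-x^*\|_H^2\le C\Big(\frac{\sigma_*^2}n+Lr^2e^{-n/(C\kappa)}\Big).$$
*It uses at most $n+Cn_0J\log J$ samples, and at most*
$$2n+C\Big(n_0J\log J+\frac{\kappa R}r+\frac{R^2}{r^2}\Big)$$
*calls. It holds one sample and $O(\log J)$ vectors at a time.*

For self-concordant losses with $\nabla^2f_\xi(x^*)\preceq\ell I$, accuracy $\varepsilon$ therefore costs
$$\tilde O\Big(\frac\ell\mu+\frac{\sigma^2\ell}{\mu^2}\Big)+O\Big(\frac{\sigma_*^2}\varepsilon\Big)$$
samples, and $O(\ell R^2+\ell^{3/2}R/\mu)$ further calls. The notation $\tilde O$ hides logarithmic factors in $R/r$ and $Lr^2/\varepsilon$. Neither $F(x_0)$ nor any derivative away from $x^*$ appears.

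## 5 Lower bounds

**Theorem 2.** *Let $\kappa\ge C$, $R\ge Cr$, $\sigma\ge0$ and $\varepsilon>0$. Suppose a randomized algorithm returns an $\varepsilon$-optimal point with probability at least $2/3$ on every problem satisfying Assumptions 1–4, in every dimension and for every valid oracle. Then in the worst case:*

1. *It uses at least $c\big(n_0+\sigma^2/(\mu\varepsilon)\big)$ samples, even if each sample reveals its entire loss function.*
2. *It makes at least $c\big(n_0+\sigma^2/(\mu\varepsilon)+R^2/r^2\big)$ calls, even if a call inside the domain returns the value and all derivatives of $f_\xi$.*
3. *If it makes at most $q$ such calls per sample, it uses at least $c\kappa R^2/(qr^2)$ samples.*

*The hard losses are positive multiples of standard self-concordant functions, and are standard self-concordant when $Lr^2=1/8$. In part 3 they have $g_\xi=0$.*

Part 1 matches the sample count of Theorem 1 up to logarithms. Part 2 matches its call count up to logarithms when $\sigma\ge Lr$ or $R\ge\kappa r$, because then $\kappa R/r\le n_0+R^2/r^2$.

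Part 3 with $q=1$ covers every method that evaluates a fresh mini-batch at a single iterate. This includes SGD with any step rule, subsampled Newton methods on fresh batches, and the implementable form of the method of Bahamou and Goldfarb. On these instances such methods need $\Omega(\kappa R^2/r^2)$ samples, while Algorithm 2 needs $\tilde O(\kappa)$. This does not contradict results that assume a global Hessian bound, since the hard losses have none.

## 6 A tuning-free version

Function values far from $x^*$ can have arbitrarily heavy tails. We therefore compare candidate solutions through a derivative, for which convexity gives a one-sided bound.

A *match* between $a$ and $a'$ calls $m$ fresh samples at $z=(a+a')/2$.

- If a cut is returned, let $\nu$ be the first one. Then $a$ wins if $\langle\nu,a'-a\rangle>0$.
- If no cut is returned, $a$ wins if $\sum_i\langle\nabla f_{\xi_i}(z),a'-a\rangle>0$.

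Otherwise $a'$ wins.

**Lemma 5.** *Let $0<s\le1/(10\sqrt\kappa)$. If either player is within $H$-distance $s$ of $x^*$, then the winner is within $H$-distance $19s$, with probability at least $1-C(\kappa+\sigma_*^2/s^2)/m$.*

**Theorem 3.** *Suppose Assumptions 1–4 hold with $L,\mu,r,R\in[1/\Lambda,\Lambda]$ and $\sigma\le\Lambda$, where $\Lambda\ge4$. There is an algorithm, given only $x_0$, $\Lambda$ and $N$, that makes at most $N$ calls. Its output is $\varepsilon$-optimal with probability at least $2/3$ whenever*
$$N\ge C(\log\Lambda)^C\Big[n_0+\frac{\sigma_*^2}\varepsilon+\kappa\log\Big(2+\frac{Lr^2}\varepsilon\Big)+\frac{\kappa R}r+\frac{R^2}{r^2}\Big].$$

This version bounds calls. It does not retain the smaller, separate sample bound of Theorem 1.

## 7 Practical considerations

If $\alpha(1+\|\nabla f_\xi(x)\|)\le1/64$, Algorithm 1 is exactly one SGD step. For a loss containing $-\log\langle a,x\rangle$, the cut is $-a/\|a\|$. The absolute constants were chosen to keep the proofs short and are far too conservative for practical use. We report no experiments.

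## 8 Conclusion

Up to logarithms, local constants determine the sample complexity of stochastic convex minimization under Assumptions 1–4, and in particular for self-concordant losses. Attaining it requires repeated calls on individual samples. Larger fresh batches and higher derivatives cannot replace them. It remains open whether the term $\kappa R/r$ in the call count can be reduced when both $\sigma<Lr$ and $R<\kappa r$.

## Appendix: Proofs

We use the units $L=r=1$, except in the proof of Theorem 2 and where the grid of Theorem 3 is defined. When one sample is fixed, we omit the subscript $\xi$.

### Proof of Lemma 1

Write $u=u_\xi(y)$, a subgradient of $b$ at $y$. For $\|h\|\le1$, Assumption 2 and convexity give
$$\tfrac12\|h\|^2\ge b(x^*+h)\ge b(y)+\langle u,x^*+h-y\rangle.$$
Taking $h=u/(1+\|u\|)$ yields (1). For a cut, apply its definition to $w=x^*+\nu$.

For $w\in\mathcal B$, we have $u_\xi(w)=Ae$, where $A$ is the average of $\nabla^2f_\xi$ on $[x^*,w]$. Since $0\preceq A\preceq I$, it follows that $\|Ae\|^2\le e^TAe$. Taking expectations and using $\frac12H\preceq\mathbb EA\preceq2H$ gives the first two bounds in (2). The third is Taylor's formula. ∎

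### Proof of Lemma 2

**One step.** Put $V(y)=\|y-x^*\|^2-D^2$. Consider a subgradient step $y^+=y-tv$, and write $u=u_\xi(y)$. Note that $t\le\eta/64$. We have
$$2\langle v,y-x^*\rangle=2\langle u,y-x^*\rangle+2\langle g,x-x^*\rangle+2\langle g,y-x\rangle+\frac{V(y)+\|y-x\|^2}\eta.$$
Use (1) and the bound $2\langle g,y-x\rangle\ge-2\eta\|g\|^2-\|y-x\|^2/(2\eta)$. This gives
$$V(y^+)\le\Big(1-\frac t\eta\Big)V(y)+t\Big[-2\langle g,x-x^*\rangle+2\eta\|g\|^2-2b(y)-\varphi(\|u\|)-\frac{\|y-x\|^2}{2\eta}+t\|v\|^2\Big].\tag{4}$$

Let $\beta=\|g\|+\|y-x\|/\eta$, so that $\|v\|\le\|u\|+\beta$.

- If $\|u\|\ge\beta$, then $t\|v\|^2\le\varphi(\|v\|)/64\le\varphi(\|u\|)/16$.
- If $\|u\|<\beta$, then $t\|v\|^2\le\eta\beta^2/16$.

In both cases,
$$2t\|v\|^2\le\varphi(\|u\|)+\frac{\eta\|g\|^2}4+\frac{\|y-x\|^2}{4\eta}.\tag{5}$$

Next let $\theta=1/(2+D+8\eta)$ and $w=x^*+\theta(x-x^*)\in\mathcal B$. The point $w$ does not depend on the sample. Put $u_w=u_\xi(w)$ and $M_\xi=\langle u_w,w-x^*\rangle\ge\|u_w\|^2$. Convexity and $b(w)\ge0$ give
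$$b(y)\ge\langle u_w,y-w\rangle=(1/\theta-1)M_\xi+\langle u_w,y-x\rangle.$$
Since $\theta\le1/2$ and $8\eta\theta\le1$,
$$2b(y)+\frac{\|y-x\|^2}{4\eta}\ge\frac{M_\xi}\theta-4\eta\|u_w\|^2\ge\frac{M_\xi}{2\theta}.\tag{6}$$

Combining (4)–(6),
$$V(y^+)\le\Big(1-\frac t\eta\Big)V(y)+tK_\xi-\|y^+-y\|^2,\tag{7}$$
where
$$K_\xi=-2\langle g,x-x^*\rangle+3\eta\|g\|^2-\frac{M_\xi}{2\theta}.$$
The quantity $K_\xi$ is the same at every inner step. A cut step satisfies (7) with $t=0$, because Lemma 1 gives $V(y^+)\le V(y)-2/64+1/64^2$.

**Summation.** Every product of factors $1-t_i/\eta$ is at least $63/64$. Also
$$\sum_it_i\prod_{j>i}(1-t_j/\eta)=\eta(1-\pi)\le\alpha,$$
with equality at termination. Unrolling (7) from $V(x)=0$, and using $V\ge-D^2$, shows that the partial sums of squared step lengths are at most $2(D^2+\alpha|K_\xi|)$.

A nonfinal subgradient step with $\|v\|\le1$ has $t\ge1/128$. Since $\sum_it_i\le\eta\log(64/63)\le2\alpha$, there are at most $256\alpha$ such steps. Every other nonfinal step has length at least $1/128$. This proves termination and the bound on the number of calls.

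At termination, $V(x^+)\le\alpha K_\xi-S/2$. The coefficient $\alpha$ does not depend on the sample, so the term $\langle g,x-x^*\rangle$ has mean zero. By (2), $\mathbb EM_\xi\ge\theta^2D^2/(2\kappa)$. Taking expectations proves (3). ∎

### Proof of Lemma 3

Consider a run that starts within distance $\rho>1/2$ of $x^*$, and first ignore its call limit. The parameters satisfy
$$\alpha\le c_0\rho,\qquad\frac{\kappa\rho}{c_0}\le n_1\alpha\le\frac{2\kappa\rho}{c_0},\qquad\alpha\sigma^2\le\frac{c_0\rho}\kappa.$$
In particular, $n_1\alpha^2\sigma^2\le2\rho^2$.

The function $\psi(D)=D^2/(2+D+512\alpha)$ is convex and increasing. Summing (3) over the run gives
$$\frac\alpha{4\kappa}\sum_i\mathbb E\psi(\|x_i-x^*\|)+\frac12\sum_i\mathbb ES_i\le385\rho^2.\tag{8}$$
By Jensen's inequality, the average $\bar x$ satisfies $\mathbb E\psi(\|\bar x-x^*\|)\le1540c_0\rho$. For small $c_0$, we have $\psi(\rho/6)\ge\rho/180$. Markov's inequality then gives
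$$\mathbb P(\|\bar x-x^*\|>\rho/6)\le1/10$$
once $c_0$ is small enough.

By Lemma 2 and (8), the expected number of calls is at most
$$n_1+256n_1\alpha+2^{14}\cdot770\rho^2=O(n_0+\kappa\rho+\rho^2).$$
For large $C$, the call limit is therefore reached with probability at most $1/10$. Each run thus returns a point within $\rho/6$ of $x^*$ with probability at least $4/5$.

By Hoeffding's inequality, more than half of the $k_j$ runs succeed, except with probability $1/(10(j+2)^2)$. In that case the selected ball has radius at most $\rho/3$ and contains a successful point. Its centre is within $\rho/2$ of $x^*$.

A union bound over the stages proves the probability claim. There are $O(J)$ stages, $\sum_jk_j=O(J\log J)$, and $\sum_jk_j2^{-j}=O(1)$. These estimates give the two counts. ∎

### Proof of Lemma 4

The projection ball contains $x^*$ and lies in $\mathcal B$. Put
$$\zeta=\hat g-\nabla F(a),\qquad Z=\|\zeta\|_{H^{-1}}^2\ge\|\zeta\|^2,\qquad A=\|a-x^*\|_H^2.$$
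By (2), $\mathbb EZ\le(2\sigma_*^2+4\kappa A)/b$.

Condition on $\zeta$ and on $e=y_i-x^*$. The search direction is
$$v=u_\xi(y_i)-\big(u_\xi(a)-\nabla F(a)\big)+\zeta.$$
By (2) and Young's inequality,
$$\mathbb E\langle v,e\rangle\ge\tfrac14\|e\|_H^2-Z,\qquad\mathbb E\|v\|^2\le6\|e\|_H^2+6A+3Z.$$
Projection does not increase the distance to $x^*$, so
$$\mathbb E\|y_{i+1}-x^*\|^2\le\|e\|^2-\gamma(\tfrac12-6\gamma)\|e\|_H^2+6\gamma^2A+(2\gamma+3\gamma^2)Z.$$
Sum over $i$, and use $\|a-x^*\|^2\le\kappa A$ and Jensen's inequality. This gives
$$0.485\,\mathbb E\|a^+-x^*\|_H^2\le\Big(\frac\kappa{\gamma m}+6\gamma\Big)A+2.01\,\mathbb EZ\le0.055A+2.01\,\mathbb EZ.$$
Substituting the bound on $\mathbb EZ$, with $b\ge10^4\kappa$, proves the lemma. ∎

### Proof of Theorem 1

Condition on the success of Phase I. Let $T=\lfloor n/(4m)\rfloor$. By Lemma 4, after the first $T$ epochs
$$\mathbb E\|a-x^*\|_H^2\le4^{-T}+12\sigma_*^2/m.$$
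By induction, after each doubling epoch this expectation is at most $4^{-T}+18\sigma_*^2/b$. The last batch size is at least $n/16$.

Markov's inequality with failure probability $1/10$, together with (2), gives the error bound. Each of the two groups of epochs uses at most $n/2$ samples, and each of these samples is called at most twice. Adding the counts of Lemma 3 and restoring units completes the proof. ∎

### Proof of Theorem 2

Multiplying all losses by a constant, we may assume $Lr^2=1/8$. Put $\ell=L/2$. By Section 4.2, it suffices to use standard self-concordant losses whose Hessians at $x^*$ are at most $\ell I$.

**Part 1.** Work in dimension one with $x_0=0$. We use pairs of problems with minimizers $\pm\theta$ and disjoint sets of $\varepsilon$-optimal points. If an algorithm solves both with probability $2/3$, the laws of its $n$ samples must have total variation distance at least $1/3$.

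Let $\theta=\sqrt{2/\ell}=4\sqrt2\,r$ and
$$\beta_\pm(x)=-\log\big(1-\ell(x\mp\theta)^2/2\big).$$
These functions are standard self-concordant, have curvature $\ell$ at their minimizers, and have disjoint domains.

- Let the loss be $\beta_\pm$ with probability $2/\kappa$, and zero otherwise. Then $H=\mu$, and the total variation distance is at most $2n/\kappa$. Hence $n\ge\kappa/6$.

- For $\sigma>0$, let the loss be $\beta_\pm$ with probability $p>0$. Otherwise let it be $\mu x^2/2-Yx$, with $Y\sim\mathcal N(\pm\mu\theta,\sigma^2)$. The domains of the two expected losses are disjoint. The distance is at most $np+\sqrt n\,\mu\theta/\sigma$. Taking $p\le1/(6n)$ gives $n\ge c\sigma^2/(\mu r)^2$.

- For $\sigma>0$ and $\varepsilon\le\mu r^2$, use only the Gaussian losses, with $\theta=2\sqrt{\varepsilon/\mu}$. This gives $n\ge c\sigma^2/(\mu\varepsilon)$. For larger $\varepsilon$, the preceding bound already implies this one.

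**Parts 2 and 3.** We construct a function that reveals only one of $k$ hidden directions per call. Rescale the variables so that $\ell=2000$, and let $k=\lfloor R^2/25\rfloor$. Then $k\ge cR^2/r^2$, and $k\ge2$ when $C$ is large.

*Step 1: the function.* Let $u_1,\dots,u_k\in\mathbb R^d$ be orthonormal, and put $w=3\sum_ju_j$. For $(t,x)\in\mathbb R\times\mathbb R^d$, define
$$P_j=(\langle u_j,x\rangle-3t)^2\quad(j\le k),\qquad P_{k+1}=\|x-tw\|^2.$$
The Euclidean coordinates presented to the algorithm are $(s,x)$, with $s=3\sqrt k\,t$.

Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Choose a small $\delta>0$, and then positive numbers $\tau_{k+1}=1,\tau_k,\dots,\tau_0$ in this order, with
$$\tau_{i-1}\le(c\,\delta\tau_i/k)^2.\tag{9}$$
Set
$$Q_j=\frac{\delta(\|x\|^2+t^2)}{\sqrt t}+\sum_{i=1}^j\chi\Big(\frac t{\tau_{i-1}}\Big)\frac{P_i}{t+\tau_i},\qquad Q=Q_{k+1}.$$
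On $\{0<t<1,\ Q<t\}$, define
$$\Phi=64\big[-\log(t-Q)-\log t-\log(1-t)-\sqrt k\,t\big],$$
and let $\Phi=+\infty$ elsewhere. The starting point $(t,x)=(\tau_0,0)$ is in the domain.

*Step 2: self-concordance.* Fix a direction $(\dot t,\dot x)$ and put $\lambda=|\dot t|/t$. Consider $\Psi=\|y\|^2/h(t)$, where $y$ is linear in $(t,x)$. Write
$$a=h'\dot t/h,\qquad e=\dot y-ay.$$
Expanding to third order along the direction gives
$$hD^2\Psi=2\|e\|^2-\frac{h''\dot t^2}h\|y\|^2,$$
$$hD^3\Psi=-6a\|e\|^2-\frac{h'''\dot t^3}h\|y\|^2-\frac{6h''\dot t^2}h\langle y,e\rangle.$$

For $h=t+\tau$, these formulas give $D^2\Psi\ge0$ and $|D^3\Psi|\le3\lambda D^2\Psi$.

For $h=\sqrt t$, they give $hD^2\Psi=2\|e\|^2+\lambda^2\|y\|^2/4$ and
$$h|D^3\Psi|\le3\lambda\|e\|^2+\tfrac38\lambda^3\|y\|^2+\tfrac32\lambda^2\|y\|\|e\|\le3\lambda hD^2\Psi.$$
In this case also
$$D^2\Psi\ge\frac{\|\dot y\|^2+\lambda^2\|y\|^2}{6\sqrt t}.\tag{10}$$

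By (9), the intervals $[\tau_{i-1},2\tau_{i-1}]$ are disjoint. So at most one cutoff is in transition at any $t$. Call that term $T$, and let $Q^\circ$ be the sum of the other terms of $Q_j$. Every nonzero term of $Q^\circ$ has one of the two forms above.

The coefficient $m(t)=\chi(t/\tau_{i-1})/(t+\tau_i)$ of $T$ satisfies $|t^lm^{(l)}(t)|\le C/\tau_i$ for $l\le3$. With $y=(t,x)$, the quadratic form $P_i$ is at most $Ck\|y\|^2$. The product rule gives
$$|D^2T|\le\frac{Ck}{\tau_i}\big(\|\dot y\|^2+\lambda^2\|y\|^2\big),$$
and the same bound multiplied by $\lambda$ for $|D^3T|$.

Apply (10) to the first term of $Q_j$, using $t\le2\tau_{i-1}$. By (9), with $c$ small,
$$|D^2T|\le\tfrac12D^2Q^\circ,\qquad|D^3T|\le\tfrac12\lambda D^2Q^\circ.$$
Hence every $Q_j$ is convex on $t>0$, and $|D^3Q|\le7\lambda D^2Q$.

Now put $A=-D(t-Q)/(t-Q)$ and $B=D^2Q/(t-Q)$. The second and third derivatives of $-\log(t-Q)$ are
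$$A^2+B\qquad\text{and}\qquad2A^3+3AB+\frac{D^3Q}{t-Q}.$$
Let $\omega^2=D^2\Phi/64$. Each of $|A|$, $\sqrt B$, $\lambda$ and $|\dot t|/(1-t)$ is at most $\omega$. Therefore
$$|D^3\Phi|\le64(2+3+7+2+2)\omega^3=2(D^2\Phi)^{3/2}.$$
The domain is open and convex, and $\Phi\to\infty$ at its boundary. So $\Phi$ is standard self-concordant.

*Step 3: the optimum.* First evaluate the formula for $\Phi/64$ with $\delta=0$, in the region $t>1/2$, where all cutoffs equal one. Put $z=x-tw$. The gradient vanishes at $z=0$, $t=t^\circ$, where
$$\frac1{1-t^\circ}=\sqrt k+\frac2{t^\circ},\qquad t^\circ\in[2/3,1).$$
At this point the Hessian is block diagonal in $(t,z)$.

- The $t$-block is $2/t^2+1/(1-t)^2\in[k,21k]$.
- The $z$-block is the quadratic form $2Q(t^\circ,\cdot)/t^\circ$. Its spectrum lies in $[1,9]$.

In the coordinates $(s,z)$, the spectrum therefore lies in $[1/9,9]$. The shear $(s,x)\mapsto(s,z)$ has squared singular values in $[0.38,2.62]$. So in the coordinates $(s,x)$ the spectrum lies in $[1/24,24]$.

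Restoring $\delta$ changes the gradient and Hessian at this point by at most $C_k\delta$, where $C_k$ depends only on $k$. By the two facts in Section 4.1, for small enough $\delta$ the minimizer $x^*$ of $\Phi$ satisfies
$$2I\preceq\nabla^2\Phi(x^*)\preceq2000I$$
and lies within $5\sqrt k\le R$ of the starting point. Moreover, $\min\Phi$ is bounded above in terms of $k$ alone.

Let $f_\xi=\Phi$ with probability $p=2000/\kappa$, and $f_\xi=0$ otherwise. Then Assumptions 1–4 hold with $g_\xi=0$. Points with $t<\tau_k$ have
$$\Phi\ge64\big(2\log(1/\tau_k)-\sqrt k\big).$$
We choose $\tau_k$ so small that none of them is $\varepsilon$-optimal for $F=p\Phi$.

*Step 4: one direction per call.* We specify the cuts. If $t\notin(0,1)$, return the appropriate sign of the $s$-axis. At any other point outside the domain, return the normalized gradient of $Q_j-t$, for the least $j$ with $Q_j\ge t$. This is a valid cut, since $Q_j-t$ is convex and is negative on the domain.

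Let $j\le k$, and suppose a point satisfies
$$\|x\|^2\ge1/\delta\qquad\text{or}\qquad|\langle u_j,x\rangle|\le\tau_j.\tag{11}$$
We claim that the answer depends only on $u_1,\dots,u_j$, and that the point is either outside the domain or has $t<\tau_j$. This is clear for $t\notin(0,1)$. Otherwise there are three cases.

- If $\|x\|^2\ge1/\delta$, then $Q_0\ge t$.
- If $|\langle u_j,x\rangle|\le\tau_j\le t$, then the $j$th cutoff equals one and $P_j\ge4t^2$. Hence $Q_j\ge4t^2/(t+\tau_j)>t$.
- If $t<\tau_j$, then $Q=Q_j$ on a neighbourhood of the point.

This proves the claim, including for derivatives of all orders.

Draw $u_1,\dots,u_k$ as a uniformly random orthonormal frame. List in order the points at which the algorithm calls a nonzero sample, followed by its output. As long as (11) has held for the earlier points, the $j$th point is determined by $u_1,\dots,u_{j-1}$ and by randomness independent of the frame. Given these, $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-k$.

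By Chebyshev's inequality, the first failure of (11) occurs at index $j$ with probability at most $1/(\delta\tau_1^2(d-k))$. For large $d$, (11) holds for all listed points of index at most $k$ with probability at least $9/10$. On this event, an algorithm that makes fewer than $k$ calls on nonzero samples does not return an $\varepsilon$-optimal point.

*Step 5: conclusion.* Averaging over the frame shows that at least $k\ge cR^2/r^2$ calls are needed in the worst case. An algorithm examines no more samples than it makes calls, so Part 1 supplies the other terms of Part 2.

For Part 3, suppose the algorithm uses $n$ samples and at most $q$ calls on each. The expected number of calls on nonzero samples is at most $qpn$. If $qpn\le k/10$, this number is below $k$ with probability at least $9/10$. The algorithm then succeeds with probability at most $1/5$, averaged over the frame, which is a contradiction. Hence
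$$n>\frac k{10qp}\ge\frac{c\,\kappa R^2}{qr^2}.\qquad∎$$

### Proof of Lemma 5

Suppose $\|a-x^*\|_H\le s$. The argument for $a'$ is symmetric, because all the inequalities that decide the match below are strict. If $\|a'-a\|_H\le18s$, either winner is acceptable.

Otherwise let $h=\theta(a'-a)$, with $\theta\in(0,1/2)$ chosen so that $\|h\|_H=9s$. Put $w=a+h$. Then $8s\le\|w-x^*\|_H\le10s$, so $w\in\mathcal B$.

The point $a$ is interior to every domain. Any cut at the midpoint $z$ therefore has $\langle\nu,z-a\rangle>0$, and $a$ wins.

If a subgradient is returned, monotonicity along the segment gives
$$\langle\nabla f_\xi(z),h\rangle\ge X_\xi:=\langle\nabla f_\xi(w),h\rangle.$$
Write $e=w-x^*$, so that $h=e-(a-x^*)$. Assumption 3 and (2) give
$$\mathbb EX_\xi\ge\tfrac12\|e\|_H^2-2s\|e\|_H\ge16s^2,$$
$$\mathbb EX_\xi^2\le2\sigma_*^2\|h\|_H^2+4\|e\|_H^2\|h\|^2\le C(\sigma_*^2s^2+\kappa s^4).$$
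By Chebyshev's inequality, $\sum_iX_{\xi_i}>0$ with the stated probability. In that case $a$ wins. ∎

### Proof of Theorem 3

Replacing $\sigma$ by $\max\{\sigma,\mu r\}$ increases $n_0$ by at most one. Consider all tuples $(L,\mu,\sigma,r,R)$ of powers of two in $[1/(2\Lambda^2),2\Lambda^2]$. There are $K=O(\log^5\Lambda)$ of them. One is a valid set of constants within a factor of two of the true ones.

Run Algorithm 2 with each tuple and $n=\lfloor N/(8K)\rfloor$. Stop a run when it reaches $N/(2K)$ calls. A stopped run, or one with an inadmissible tuple, returns $x_0$. Then play a knockout tournament among the $K$ outputs, with $m=\lfloor N/(2K)\rfloor$ samples per match. The total number of calls is at most $N$.

The tournament has $h=\lceil\log_2K\rceil$ rounds. Put
$$s_0^2=19^{-2h}\min\{\varepsilon,\ \mu r^2/100\}.$$
We have $19^{2h}=K^{O(1)}$, $J=O(\log\Lambda)$ and $\sigma_*^2/(\mu r^2)\le n_0$. Under the stated bound on $N$, Theorem 1 therefore shows that the valid run is not stopped. With probability at least $4/5$, its output is within $H$-distance $s_0$ of $x^*$.

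Follow the $h$ matches on the path from that output to the final, and apply Lemma 5 with $s=19^is_0$ for $i=0,\dots,h-1$. The bound on $N$ makes their total failure probability at most $1/10$.

With probability at least $7/10$, the winner is thus within $H$-distance $19^hs_0$ of $x^*$. It lies in $\mathcal B$, and by (2) it is $\varepsilon$-optimal. ∎
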